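# Multi-Step Algorithms for EPs: Larger Stepsizes, and the Optimal Bound for Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann and Halpern multi-step proximal-like algorithms of Anh and Hieu for pseudomonotone equilibrium problems in a real Hilbert space, under their other standing assumptions. For bifunctions with Lipschitz-type constants $c_1,c_2$, we show that the algorithms converge, weakly and strongly respectively, with stepsizes up to $1/(3\max\{c_1,c_2\})$. This doubles the previous bound when $c_1=c_2$. For mixed variational inequalities with an $L$-Lipschitz operator, we raise the bound from $1/(3L)$ to $\sqrt{3/5}/L$. The latter constant is optimal when variable stepsizes and infinite dimension are allowed. For every larger bound, we construct a solvable variational inequality in $\ell^2$, with a pseudomonotone, $L$-Lipschitz and completely continuous operator, on which the iterates of both algorithms tend to infinity for suitable admissible parameters.

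**Keywords:** equilibrium problem, multi-step method, extragradient method, pseudomonotone bifunction, optimal stepsize.

**AMS Subject Classification:** 65J15; 47H05; 47J20; 47J25.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem (EP) asks for $x^*\in C$ with
$$f(x^*,y)\ge0\qquad\forall y\in C. \tag{1.1}$$
We write $S$ for its solution set. A basic instance is the mixed variational inequality,
$$f(x,y)=\langle Ax,y-x\rangle+\psi(y)-\psi(x), \tag{1.2}$$
where $A$ is $L$-Lipschitz and $\psi$ is convex. The choice $\psi=0$ gives an ordinary variational inequality.

Korpelevich's extragradient method [7], carried over to EPs in [12], makes one prediction before each update. Zykina and Melenchuk [14] added a second prediction, and Nguyen et al. [8] extended their scheme to EPs. One iteration computes
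$$y_n=\operatorname{prox}_{\lambda_nf(x_n,\cdot)}(x_n),\quad z_n=\operatorname{prox}_{\rho_nf(y_n,\cdot)}(y_n),\quad t_n=\operatorname{prox}_{\rho_nf(z_n,\cdot)}(x_n). \tag{1.3}$$
Anh and Hieu [2] followed (1.3) by a Mann or a Halpern step. For pseudomonotone bifunctions with Lipschitz-type constants $c_1,c_2$, they proved weak and strong convergence, respectively, when $0\le\lambda_n\le\rho_n\le\bar\rho$ and
$$\bar\rho<\min\Big\{\frac1{6c_1},\frac1{4c_2},\frac1{2c_1+3c_2}\Big\}. \tag{1.4}$$
For (1.2) this means $\bar\rho<1/(3L)$. The widest range for the projected scheme that we know of is $\rho<1/(\sqrt3L)$. As we recall it, this is the condition of Zykina and Melenchuk for monotone variational inequalities in Euclidean space.

Later work on EPs has developed adaptive stepsizes and weaker monotonicity assumptions for other schemes; see, for example, [4, 13]. Methods with several prediction steps were studied for unconstrained weak Minty problems in [6]. Sharp parameter ranges for some one-call methods were obtained recently in [10, 11], with linear counterexamples. We have found no optimal bound for (1.3).

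We prove the following, keeping the remaining hypotheses of [2].

1. Condition (1.4) can be replaced by $\bar\rho\le1/(3\max\{c_1,c_2\})$, which is strictly weaker for all $c_1,c_2$ (Theorems 1 and 2).
2. For (1.2), it can be replaced by $\bar\rho<\sqrt{3/5}/L\approx0.7746/L$ (Theorems 1 and 2).
3. The constant $\sqrt{3/5}$ cannot be increased in either theorem (Theorem 4). The counterexample is infinite-dimensional and uses two stepsize values.

The positive results rest on explicit quadratic certificates, in the spirit of performance estimation [5]. The counterexample uses the homogenization of monotone maps due to Andersen and Ye [1]. It strings together infinitely many steps, each of which slightly increases the distance to a solution.

Section 2 lists the assumptions and tools. Sections 3 and 4 treat the Mann and Halpern algorithms. Section 5 deals with strongly pseudomonotone problems, and Section 6 contains the counterexample.

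## 2 Preliminaries

We use the following conditions.

**(A1)** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(A2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2 .$$

**(A3)** Each $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

**(A4)** $S\neq\emptyset$.

**(A5)** Each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

A bifunction (1.2) satisfies (A2) whenever $2\sqrt{c_1c_2}\ge L$. Under (A1), (A3) and (A5), Minty's argument gives $S=\{p\in C:f(w,p)\le0\ \forall w\in C\}$, so $S$ is closed and convex.

For a convex lower semicontinuous $h:C\to\mathbb R$, $\lambda\ge0$ and $x\in C$, let $\operatorname{prox}_{\lambda h}(x)$ be the minimizer of $\lambda h+\frac12\|\cdot-x\|^2$ over $C$. The metric projection is denoted by $P_C$.

**Lemma 1** [3, Proposition 12.26]. *If $p=\operatorname{prox}_{\lambda h}(x)$, then $\lambda(h(w)-h(p))\ge\langle x-p,w-p\rangle$ for all $w\in C$.*

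**Lemma 2** [3, Chapter 5]. *Let $S$ be nonempty, closed and convex. Suppose that $\|x_n-p\|$ is nonincreasing for each $p\in S$, and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $x_n$ converges weakly to $\lim_nP_Sx_n$.*

**Lemma 3** [9, Lemma 2.6]. *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup_jb_{n_j}\le0$ along every subsequence with $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

## 3 The Mann multi-step algorithm

**Algorithm 1** [2]. Take $x_0\in C$. Given $x_n$, compute (1.3) and set $x_{n+1}=\alpha_nx_n+(1-\alpha_n)t_n$.

Our stepsize condition is the following.

**(B)** $0\le\lambda_n\le\rho_n$ and $0<\rho_n\le\bar\rho$, where either

* **(B1)** $f$ satisfies (A2) and $\bar\rho\le1/(3\max\{c_1,c_2\})$, or
* **(B2)** $f$ has the form (1.2) and $\bar\rho<\sqrt{3/5}/L$.

Put $D_n=\|y_n-x_n\|^2+\|z_n-y_n\|^2+\|t_n-z_n\|^2$. The next lemma replaces [2, Lemma 5]. It needs no monotonicity.

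**Lemma 4.** *Under (A3) and (B), there is $\kappa>0$ such that*
$$\|t_n-p\|^2-2\rho_nf(z_n,p)\le\|x_n-p\|^2-\kappa D_n\qquad\forall p\in C,\ n\ge0. \tag{3.1}$$
*In case (B1), $\kappa$ is an absolute constant. In case (B2), one can take $\kappa=\frac27\big(1-\sqrt{5/3}\,\bar\rho L\big)$.*

*Proof.* Drop the index $n$, and put
$$a=y-x,\quad b=z-y,\quad c=t-z,\quad r=\lambda/\rho\in[0,1],\quad F=f(y,\cdot).$$
Lemma 1, applied to $t$, gives $\|t-p\|^2-2\rho f(z,p)\le\|x-p\|^2-E$, where
$$E=\|a+b+c\|^2+2\rho f(z,t).$$
We must show that $E\ge\kappa D$. Lemma 1, applied to $z$ and $y$, gives for $w\in C$
$$\rho(F(w)-F(z))\ge-\langle b,w-z\rangle,\qquad-\rho F(z)\ge\|b\|^2, \tag{3.2}$$
$$\lambda(f(x,w)-f(x,y))\ge-\langle a,w-y\rangle. \tag{3.3}$$
The second inequality in (3.2) is the first with $w=y$.

Below, the quadratic form of a symmetric $3\times3$ matrix means the corresponding combination of the inner products of $a,b,c$.

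*Case (B1).* Here $2\rho c_1,\,2\rho c_2\le\frac23$. Let $\sigma\in(0,1]$ and $w=z+\sigma c\in C$. Convexity gives $\sigma f(z,t)\ge f(z,w)$. Hence (A2) for $(y,z,w)$ yields
$$2\rho\sigma f(z,t)\ge2\rho(F(w)-F(z))-\tfrac23\big(\|b\|^2+\sigma^2\|c\|^2\big). \tag{3.4}$$
The first inequality in (3.2) now gives
$$2\rho f(z,t)\ge-2\langle b,c\rangle-\tfrac23\big(\sigma^{-1}\|b\|^2+\sigma\|c\|^2\big). \tag{3.5}$$
Alternatively, (3.3) and (A2) for $(x,y,w)$ give
$$2\lambda F(w)\ge-2\langle a,b+\sigma c\rangle-\tfrac{2r}3\big(\|a\|^2+\|b+\sigma c\|^2\big).$$
Multiply (3.4) by $r$, and use this bound and the second inequality in (3.2). We get
$$2r\sigma\rho f(z,t)\ge2r\|b\|^2-2\langle a,b+\sigma c\rangle-\tfrac{2r}3\big(\|a\|^2+\|b\|^2+\sigma^2\|c\|^2+\|b+\sigma c\|^2\big). \tag{3.6}$$

Add the following three inequalities:

* (3.5) with $\sigma=1$, multiplied by $1-r$;
* (3.5) with $\sigma=\frac15$, multiplied by $\frac{3r}7$;
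* (3.6) with $\sigma=\frac57$, multiplied by $\frac45$.

Their left sides sum to $2\rho f(z,t)$. It follows that $E$ is at least the quadratic form of
$$(1-r)\begin{pmatrix}1&\frac15&\frac37\\[2pt]\frac15&\frac13&0\\[2pt]\frac37&0&\frac13\end{pmatrix}+r\begin{pmatrix}\frac7{15}&\frac15&\frac37\\[2pt]\frac15&\frac{11}{105}&\frac4{21}\\[2pt]\frac37&\frac4{21}&\frac{293}{735}\end{pmatrix}.$$
The Gaussian pivots of these two matrices are $1,\frac{22}{75},\frac{403}{3234}$ and $\frac7{15},\frac2{105},\frac9{3430}$. Both matrices are therefore positive definite. We take $\kappa$ to be the smaller of their least eigenvalues.

*Case (B2).* Put $U=\rho(Ay-Ax)$ and $V=\rho(Az-Ay)$. By (1.2),
$$\rho f(z,t)=\rho(F(t)-F(z))+\langle V,c\rangle,\qquad F(w)=f(x,w)-f(x,y)+\rho^{-1}\langle U,w-y\rangle.$$
Let $0<\sigma\le\beta\le1$, $w=z+(\sigma/\beta)c$ and $\nu=\beta b+\sigma c=\beta(w-y)$. Convexity gives $\sigma(F(t)-F(z))\ge\beta(F(w)-F(z))$. Split $F(t)-F(z)$ with weights $1-r\sigma$ and $r\sigma$. Then (3.2) and (3.3) give
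$$\begin{aligned}\rho(F(t)-F(z))&\ge-(1-r\sigma)\langle b,c\rangle+r\beta\|b\|^2+\beta\lambda F(w)\\&\ge-\langle b,c\rangle+\langle r(b+U)-a,\nu\rangle.\end{aligned}$$
Thus
$$E\ge\Phi_r(\nu):=D+2\langle a,b+c\rangle+2\langle V,c\rangle+2\langle r(b+U)-a,\nu\rangle.$$
Use $\nu_0=b+c$ with weight $1-r$, and $\nu_1=(5b+4c)/7$ with weight $r$. Since $\Phi_r$ is affine in $r$,
$$E\ge J(U,V):=(1-r)^2J_0+r^2J_1+r(1-r)J_2,$$
where
$$\begin{aligned}J_0&=\Phi_0(\nu_0)=D+2\langle V,c\rangle,\\ J_1&=\Phi_1(\nu_1)=D+\tfrac27\langle a,2b+3c\rangle+2\langle V,c\rangle+\tfrac27\langle b+U,5b+4c\rangle,\\ J_2&=\Phi_0(\nu_1)+\Phi_1(\nu_0)=2D+\tfrac27\langle a,2b+3c\rangle+4\langle V,c\rangle+2\langle b+U,b+c\rangle.\end{aligned}$$

We claim that $J(U,V)\ge0$ for any vectors $U,V$ satisfying
$$\|U\|^2\le\tfrac35\|a\|^2,\qquad\|V\|^2\le\tfrac35\|b\|^2,\qquad\|U+V\|^2\le\tfrac35\|a+b\|^2. \tag{3.7}$$
Clearly $J_0\ge0$. The inequality $J_1\ge0$ follows from the identity
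$$\begin{aligned}J_1={}&\tfrac1{49}\|3a+4b+7c+4U+7V\|^2+\tfrac1{735}\|9a+12b+5U-35V\|^2+\tfrac{15}{49}\|U-a+b\|^2\\&+\tfrac13\big(\tfrac35\|a\|^2-\|U\|^2\big)+\tfrac73\big(\tfrac35\|b\|^2-\|V\|^2\big)+\tfrac13\big(\tfrac35\|a+b\|^2-\|U+V\|^2\big).\end{aligned}$$
For $J_2$, use $4\langle V,c\rangle\ge-\frac{12}5\|b\|^2-\|c\|^2$ and $2\langle U,b+c\rangle\ge-\frac65\|a\|^2-\frac12\|b+c\|^2$. These bound $J_2$ below by the form of
$$\begin{pmatrix}\frac45&\frac27&\frac37\\[2pt]\frac27&\frac{11}{10}&\frac12\\[2pt]\frac37&\frac12&\frac12\end{pmatrix},$$
whose leading minors are $\frac45,\frac{978}{1225},\frac{293}{2450}$. This proves the claim.

When $U=V=0$, we have $J_0=D$, $J_1\ge\frac27D$ and $J_2\ge D$. Indeed,
$$\tfrac27\big|\langle a,2b+3c\rangle\big|\le\tfrac57\|a\|^2+\tfrac27\|b\|^2+\tfrac37\|c\|^2,\qquad2|\langle b,c\rangle|\le2\|b\|^2+\tfrac12\|c\|^2.$$
Hence $J(0,0)\ge\frac27D$.

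Finally, let $\chi=\sqrt{5/3}\,\bar\rho L<1$. The Lipschitz condition shows that $(U/\chi,V/\chi)$ satisfies (3.7). As $J$ is affine in $(U,V)$,
$$E\ge\chi J(U/\chi,V/\chi)+(1-\chi)J(0,0)\ge\tfrac27(1-\chi)D.\qquad\square$$

**Lemma 5.** *Assume (A1), (A3)–(A5), (B) and $\liminf\rho_n>0$.*

(i) *For $p\in S$, $\|t_n-p\|^2\le\|x_n-p\|^2-\kappa D_n$.*

(ii) *If $D_{n_j}\to0$ and $x_{n_j}\rightharpoonup p$, then $p\in S$.*

*Proof.* Part (i) follows from (3.1), because $f(z_n,p)\le0$.

For (ii), we have $p\in C$, $z_{n_j}\rightharpoonup p$ and $t_{n_j}-x_{n_j}\to0$. For $w\in C$, (3.1) gives
$$2\rho_{n_j}f(z_{n_j},w)\ge\|t_{n_j}-w\|^2-\|x_{n_j}-w\|^2\to0.$$
By (A5), $f(p,w)\ge0$. $\square$

**Theorem 1.** *Assume (A1), (A3)–(A5) and (B). Let $\liminf\rho_n>0$, $\alpha_n\in[0,1)$ and $\limsup\alpha_n<1$. Then the iterates of Algorithm 1 converge weakly to the solution $\lim_nP_Sx_n$.*

*Proof.* For $p\in S$, Lemma 5(i) and convexity give
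$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\alpha_n)\kappa D_n.$$
So $D_n\to0$. Lemmas 5(ii) and 2 finish the proof. $\square$

## 4 The Halpern multi-step algorithm

**Algorithm 2** [2]. Take $x_0\in C$. Given $x_n$, compute (1.3) and set $x_{n+1}=\alpha_nx_0+(1-\alpha_n)t_n$.

**Theorem 2.** *Assume (A1), (A3)–(A5) and (B). Let $\liminf\rho_n>0$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the iterates of Algorithm 2 converge strongly to $x^\dagger=P_Sx_0$.*

*Proof.* Put $a_n=\|x_n-x^\dagger\|^2$. Lemma 5(i) gives
$$a_{n+1}\le\alpha_na_0+(1-\alpha_n)(a_n-\kappa D_n), \tag{4.1}$$
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n,\qquad b_n=2\langle x_0-x^\dagger,x_{n+1}-x^\dagger\rangle.$$
By (4.1) and induction, $a_n\le a_0$.

Suppose $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then (4.1) forces $D_{n_j}\to0$, and so $x_{n_j+1}-x_{n_j}\to0$. By Lemma 5(ii), every weak cluster point $p$ of $\{x_{n_j+1}\}$ lies in $S$. It therefore satisfies $\langle x_0-x^\dagger,p-x^\dagger\rangle\le0$. Thus $\limsup_jb_{n_j}\le0$, and Lemma 3 applies. $\square$

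## 5 Strongly pseudomonotone EPs

Suppose now that $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$, for some $\gamma>0$. The third algorithm of [2] sets $x_{n+1}=t_n$.

**Theorem 3.** *Let $f$ be strongly pseudomonotone with modulus $\gamma$, let (A3) hold, and let $x^*\in S$. If $x_{n+1}=t_n$ and (B) holds for $n\ge n_0$, then*
$$\|x_{n+1}-x^*\|\le\exp\Big(-\sum_{k=n_0}^n\frac{\gamma\kappa\rho_k}{\kappa+4\gamma\rho_k}\Big)\|x_{n_0}-x^*\|\qquad(n\ge n_0).$$

*Proof.* We have $f(z_n,x^*)\le-\gamma\|z_n-x^*\|^2$ and $2D_n\ge\|x_n-z_n\|^2$. Hence (3.1) gives
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|x_n-x^*\|^2-2\gamma\rho_n\|z_n-x^*\|^2-\tfrac\kappa2\|x_n-z_n\|^2\\&\le\Big(1-\frac{2\gamma\kappa\rho_n}{\kappa+4\gamma\rho_n}\Big)\|x_n-x^*\|^2.\end{aligned}$$
The last step uses $\alpha u^2+\beta v^2\ge\frac{\alpha\beta}{\alpha+\beta}(u+v)^2$. Now apply $1-s\le e^{-s}$ and iterate. $\square$

*Remark 1.* Constant stepsizes satisfying (B) give linear convergence. If (A2) holds, $\lambda_n\le\rho_n\to0$ and $\sum\rho_n=\infty$, then (B) holds eventually, without knowledge of $c_1,c_2$. The error is then at most $\exp(-(\gamma-o(1))\sum_{k\le n}\rho_k)$. The corresponding exponent in [2, Theorem 3] is $\gamma/3$.

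## 6 Optimality of the stepsize bound

**Theorem 4.** *Let $L>0$ and $\bar\rho>\sqrt{3/5}/L$. There exist a closed convex cone $C\subset\ell^2$, a point $x_0\in C$ and an operator $A:C\to\ell^2$ with the following properties.*

(i) *$A$ is pseudomonotone, $L$-Lipschitz and sequentially weak-to-norm continuous, and $A0=0$. In particular, $f(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A5).*

(ii) *For each of Algorithms 1 and 2, there are stepsizes $\lambda_n=\rho_n$ taking only two values in $(0,\bar\rho]$, and weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, such that $\|x_n\|\to\infty$.*

The operator will satisfy $\langle Ax,x\rangle=0$, so that short steps almost preserve the norm. The orbit visits infinitely many mutually orthogonal planes, and one long step in each plane increases its norm. The notation below is local to this section.

### 6.1 Parameters

Fix $\rho$ and $\theta\in(0,\frac14]$ with $\sqrt{3/5}<\rho<1$ and $(1+4\theta)\rho\le\bar\rho L$. By rescaling, it suffices to construct a $(1+4\theta)$-Lipschitz operator and stepsizes not exceeding $\rho$. Put
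$$\mu=\rho+i\sqrt{1-\rho^2},\qquad G=\rho^2(5\rho^2-3)(1-\rho^2)\in(0,1).$$
Since $\rho<1$, we can choose $s_*>0$ so large that $g=\sqrt2e^{-\rho s_*}$ and $\eta=e^{-s_*}$ satisfy
$$g\le\theta/20,\qquad\eta\le10^{-4}Gg. \tag{6.1}$$
Next choose $\Lambda\ge100$, put $\delta=8/\Lambda^2$, and choose $T\ge\Lambda$, so that
$$24(s_*+1)/\Lambda\le\eta,\qquad e^{-\rho\Lambda}\le\eta/4,\qquad2\Lambda e^{-\delta(T-\Lambda)}\le\eta/4. \tag{6.2}$$
The last parameter $R$ is taken sufficiently large. Constants in $O(\cdot)$ may depend on the preceding parameters, but never on $R$ or on the indices $k,n$.

Label an orthonormal basis of $\ell^2$ as $u,v_0$ and $e_k,e_k',v_k$ for $k\ge1$. Identify the plane $Z_k=\operatorname{span}\{e_k,e_k'\}$ with $\mathbb C$ by $e_k=1$, $e_k'=i$, and put $w_k=e_k+e_k'$. Let
$$H_0=\operatorname{span}\{u,v_0\},\qquad H_k=H_{k-1}\oplus Z_k\oplus\mathbb Rv_k,$$
and let $\Pi_k$ be the orthogonal projection onto $H_k$. Define
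$$C=\{x:0\le\langle x,e\rangle\le\langle x,u\rangle\text{ for every basis vector }e\}.$$
Lowering a coordinate other than the $u$-coordinate towards zero does not leave $C$. So each such coordinate of $P_Cx$ is at most the positive part of the same coordinate of $x$. Therefore
$$\|(I-\Pi_k)P_Cx\|\le\|(I-\Pi_k)x\|. \tag{6.3}$$

Set $x_0=d_0=Ru$ and, for $k\ge1$,
$$a_k=d_{k-1}+v_{k-1},\qquad b_k=w_k+2\Lambda v_k,\qquad d_k=a_k+b_k,\qquad R_k=\|a_k\|.$$
The coordinates of $a_k$ in $H_{k-1}$, other than the $u$-coordinate $R$, lie in $[1,2\Lambda+1]$. Also $R_k\ge R$, and $R_k^2$ is an increasing affine function of $k$. Hence
$$\sum_kR_k^{-2}=\infty. \tag{6.4}$$

Let $Y_k=(H_{k-1}\cap a_k^\perp)\oplus Z_k$ and $E_k=Y_k\oplus\mathbb Rv_k$. We write elements of $E_k$ as $(\xi,h)$ and call $h$ the *height*. Let $Q_k$ be the orthogonal projection onto $E_k$. For $x\in C\setminus\{0\}$, put
$$\ell_k(x)=\langle a_k,x\rangle/R_k^2>0,\qquad q_k(x)=Q_kx/\ell_k(x)-b_k.$$
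Then $\Pi_kx=\ell_k(x)(d_k+q_k(x))$. By the definition of $C$, each $q_k$ is bounded on $C\setminus\{0\}$.

### 6.2 The operator

Let $N:Y_k\to Y_k$ be the identity on the first summand and multiplication by $\mu$ on $Z_k$. It is an isometry, and $\langle N\xi,\xi\rangle\ge\rho\|\xi\|^2$.

**Lemma 6.** *There is a monotone $3$-Lipschitz map $\Gamma:E_k\to E_k$ such that*
$$\Gamma(\xi,h)=(N\xi,\delta(2h+\Lambda))\quad\text{if }\|\xi\|\le4,\ h\le-\tfrac32\Lambda, \tag{6.5}$$
$$\Gamma(\xi,h)=0\quad\text{if }\|\xi\|\le1,\ h\ge0. \tag{6.6}$$
*Moreover, every solution $q(s)=(\xi(s),h(s))$ of $q'=-\Gamma(q)$ with $\|\xi(0)\|\le2$ and $-2\Lambda\le h(0)\le-\frac74\Lambda$ satisfies:*

(i) *$\xi(s)=e^{-sN}\xi(0)$ and $0\le h(s)-h(0)\le24s/\Lambda$ for $0\le s\le\Lambda$;*

(ii) *$\|\xi(s)\|\le\|\xi(0)\|$ and $-2\Lambda\le h(s)\le\frac1{16}$ for $s\ge0$;*

(iii) *$\|q(s)\|\le\frac34\eta$ for $s\ge T$.*

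*Proof.* Let $B(\xi,h)=(N\xi,\delta h)$ and $K=\{(\xi,h):\|\xi\|\le-\Lambda h\}$. The linear map $B^{-1}$ is $\rho$-strongly monotone. So for each $q$ there is a unique $p=\Gamma_0(q)\in K$ with
$$\langle B^{-1}p-q,p'-p\rangle\ge0\qquad\forall p'\in K.$$
Adding two such inequalities shows that $\Gamma_0$ is monotone and $\rho^{-1}$-Lipschitz. It equals $Bq$ when $Bq\in K$, and it vanishes on the polar cone $\{\Lambda\|\xi\|\le h\}$. Define
$$\Gamma(\xi,h)=\Gamma_0(\xi,h+\Lambda)+(0,\delta\min\{h,0\}).$$
Then (6.5) and (6.6) hold. The height of $\Gamma$ is never positive, so $h(s)$ is nondecreasing.

In the region (6.5), $h'\le3\delta\Lambda=24/\Lambda$ whenever $h\ge-2\Lambda$. Since $24\le\Lambda/4$, the solution stays in that region up to time $\Lambda$. This gives (i).

On the axis,
$$\Gamma(0,h)=\big(0,\delta\min\{h+\Lambda,0\}+\delta\min\{h,0\}\big).$$
So the solution through $(0,h(\Lambda))$ at time $\Lambda$ has the form $(0,\bar h(s))$, with $-2\Lambda e^{-\delta(s-\Lambda)}\le\bar h(s)\le0$. The flow of a monotone map is nonexpansive. Hence, for $s\ge\Lambda$,
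$$\|q(s)-(0,\bar h(s))\|\le\|\xi(\Lambda)\|\le e^{-\rho\Lambda}\|\xi(0)\|.$$
Together with (6.2), this proves (ii) and (iii). $\square$

We homogenize $\Gamma$ as in [1]. Put $M_k0=0$ and, with $q=q_k(x)$,
$$M_kx=\ell_k(x)\Big(\Gamma(q)-\langle\Gamma(q),q+b_k\rangle\frac{a_k}{R_k^2}\Big).$$
For nonzero $x,x'\in C$, direct computation gives
$$\langle M_kx,x'\rangle=\ell_k(x)\ell_k(x')\langle\Gamma(q_k(x)),q_k(x')-q_k(x)\rangle, \tag{6.7}$$
$$\ell_k(x)(q_k(x)-q_k(x'))=Q_k(x-x')+(\ell_k(x')-\ell_k(x))(q_k(x')+b_k). \tag{6.8}$$
By (6.7), $M_k$ is monotone and $\langle M_kx,x\rangle=0$. By (6.8) and the boundedness of $q_k$, it is Lipschitz on $C$, with some constant $L_k\ge1$. It is positively homogeneous, depends only on $\Pi_kx$, and takes values in $H_k$.

Choose a decreasing positive sequence with $\varepsilon_0=1$ and
$$\sum_{j>k}\varepsilon_jL_j\le\frac{\varepsilon_k}{(k+1)R_{k+1}^2}\qquad(k\ge0). \tag{6.9}$$
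Put $M=\sum_{k\ge1}\varepsilon_kM_k$ and $F_k=M/\varepsilon_k$. Define
$$r_k(x)=\theta\Big(\tfrac12\ell_k(x)-\|Q_kx-\ell_k(x)w_k\|\Big)_+,\qquad W_k=\{x\in C:r_k(x)>0\}.$$
Thus $W_k$ consists of the nonzero $x\in C$ with $\|q_k(x)+2\Lambda v_k\|<\frac12$. Let $A_kx$ be the projection of $F_kx$ onto the closed ball of radius $r_k(x)$ about $0$. Finally, set
$$Ax=\theta Mx+\sum_{k\ge1}A_kx.$$

**Lemma 7.** *For large $R$, the following hold.*

(i) *Let $1\le j<k$ and $x\in C$. Suppose $\Pi_{k-1}x$ is a positive multiple of $d_{k-1}+\beta v_{k-1}$ with $\beta\in[0,1]$, or of $a_k+e$ with $\|e\|\le\frac12$. Then $M_jx=0$.*

(ii) *If $x\in W_k$ and $1\le j<k$, then $M_jx=0$ and $q_j(x)$ has height at least $\frac14$. The sets $W_k$ are pairwise disjoint.*

(iii) *$Ax=\varphi(x)Mx$, where $\varphi=\theta$ outside $\bigcup_kW_k$ and $\theta\le\varphi\le\theta+\varepsilon_k^{-1}$ on $W_k$.*

(iv) *$A$ is pseudomonotone, positively homogeneous, $(1+4\theta)$-Lipschitz and sequentially weak-to-norm continuous, and $\langle Ax,x\rangle=0$.*

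*Proof.* (i) In the second case, $\Pi_jx$ is a multiple of $d_j+v_j+\Pi_je$, so
$$q_j(x)=v_j+Q_je+O(1/R).$$
This vector has height at least $\frac14$ and lies in the region (6.6). In the first case, $q_j(x)=v_j$ for $j<k-1$, and $q_j(x)=\beta v_j$ for $j=k-1$. Again (6.6) applies.

(ii) Points of $W_k$ fall under the second case of (i). On $W_j$, the height of $q_j$ is negative, which gives disjointness.

(iii) This follows from (ii) and the definition of $A_k$.

(iv) The map $M$ is monotone and $1$-Lipschitz, and $\langle Mx,x\rangle=0$. A positive scalar multiple $\varphi(x)Mx$ of a monotone map is pseudomonotone. Homogeneity is clear.

On $q_k(W_k)$, the map $\Gamma$ is $1$-Lipschitz and $O(1)$, by (6.5). Since $\ell_k$ is $R_k^{-1}$-Lipschitz, (6.8) shows that $M_k$ is $(1+O(1/R))$-Lipschitz on $W_k$. By (ii) and (6.9), so is $F_k$.

The function $r_k$ is $2\theta$-Lipschitz. Projection onto a ball is $1$-Lipschitz in the point and in the radius. So $A_k$ is $(1+2\theta+O(1/R))$-Lipschitz on $W_k$. If $x\in W_k$ and $x'\notin W_k$, then $\|A_kx\|\le r_k(x)\le2\theta\|x-x'\|$. As the $W_k$ are disjoint and $4\theta\le1$, the sum $\sum A_k$ is $(1+3\theta)$-Lipschitz on $C$. Thus $A$ is $(1+4\theta)$-Lipschitz.

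Each $M_k$ is a continuous function of finitely many coordinates, and the series for $M$ converges uniformly on bounded sets. Hence $M$ and each $A_k$ are sequentially weak-to-norm continuous. The series $\sum A_k$ also converges uniformly on bounded sets, because its terms have disjoint supports and $\|A_kx\|\le\|x\|/R_k$. $\square$

### 6.3 The orbit

The iteration is divided into stages $k=1,2,\dots$. Each step has $\lambda_n=\rho_n$, and is *short* ($\rho_n=1/R$) or *long* ($\rho_n=\rho$). In stage $k$, once $z_n$ has been computed, put
$$\tau_n=\rho_n\varepsilon_k\varphi(z_n),\qquad\alpha_n=\frac{\tau_n}{RR_k^2}. \tag{6.10}$$
Thus $t_n=P_C(x_n-\tau_nF_kz_n)$. We treat both algorithms at once. If $x_0$, $x_n$ and $t_n$ have norm $O(R_k)$ and $\tau_n\le2$, then in either algorithm
$$x_{n+1}=t_n+O(\tau_n/R),\qquad\|x_{n+1}\|^2=\|t_n\|^2+O(\tau_n/R). \tag{6.11}$$

Test the projection inequality for $t_n$ at the point $t_n+z_n\in C$. This gives $\langle x_n-t_n,z_n\rangle\le\rho_n\langle Az_n,z_n\rangle=0$, that is,
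$$\|t_n\|^2-\|x_n\|^2\ge\|t_n-z_n\|^2-\|x_n-z_n\|^2. \tag{6.12}$$

Write $x^\circ=a_k+w_k$. For $\zeta\in C\setminus\{0\}$, define the curve
$$X(s)=\ell_k(\zeta)(d_k+q(s)),\qquad q'=-\Gamma(q),\quad q(0)=q_k(\zeta).$$
It starts at $X(0)=\Pi_k\zeta$. The next lemma says that short steps follow this curve.

**Lemma 8.** *Let $R$ be large, and let the anchor $x_0$ be any point of $C$ with $\|x_0\|\le2R_k$. Consider either of the cases*

(a) *$\zeta=d_{k-1}$ and $\bar s=s_*$;*

(b) *$\zeta\in C$, $\|\zeta-x^\circ\|\le\frac18$ and $\bar s=T$.*

*Start from $x\in C$ with $\|x-X(0)\|\le\eta$, and take short steps until $s=\sum\tau_n$ first reaches $\bar s$. This takes finitely many steps, each with $\tau_n\le2/R$. All points computed equal $d_k+O(1)$, and the final iterate $x'$ satisfies*
$$\|x'-X(s)\|^2+\tfrac18\sum\|x_n-z_n\|^2\le\|x-X(0)\|^2+O(1/R). \tag{6.13}$$

*Proof.* We first check that, for $0\le s\le\bar s+1$, the curve lies in $C$ and $M_jX(s)=0$ for all $j<k$.

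In case (a), $\ell:=\ell_k(\zeta)=1+O(R_k^{-2})$, $\|\xi(0)\|\le2$ and $h(0)=-2\Lambda$. By Lemma 6(i),
$$X(s)/\ell=(1-e^{-s})a_k+e^{-s}d_{k-1}/\ell+(1-e^{-\mu s})w_k+(2\Lambda+h(s))v_k. \tag{6.14}$$
Since $\sqrt{1-\rho^2}\le\rho$,
$$|\operatorname{Im}(1-e^{-\mu s})|\le\rho se^{-\rho s}\le1-e^{-\rho s}\le\operatorname{Re}(1-e^{-\mu s}).$$
So both $Z_k$-coordinates in (6.14) are nonnegative, and $X(s)\in C$. The first case of Lemma 7(i) applies.

In case (b), $\ell_k(\zeta)=1+O(1/R_k)$, $\|\xi(0)\|\le\frac14$ and $-2\Lambda\le h(0)\le-2\Lambda+\frac14$. Lemma 6(ii) shows that $X(s)\in C$ and that the second case of Lemma 7(i) applies.

In both cases $X(s)=d_k+O(1)$. Moreover, $X'$ is bounded and Lipschitz, with constants $O(1)$. The definition of $M_k$ and (6.9) give
$$X'(s)=-F_kX(s)+O(1/R). \tag{6.15}$$
At any point of $C$ within distance $\frac1{16}$ of $X(s)$, the height of $q_k$ is at most $\frac18+O(1/R)$. By Lemma 7(ii), such a point lies in no $W_j$ with $j>k$. Hence $\varepsilon_k\varphi\le2$ there. In particular, $AX(s)=O(1)$.

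Let $s_n$ be the sum of the $\tau$'s before step $n$ in this run. Put $p=X(s_n)$, and suppose $\|x_n-p\|\le2\eta$. Then $Ax_n=O(1)$, so $y_n,z_n,t_n=x_n+O(1/R)$. It follows that
$$\theta\varepsilon_k/R\le\tau_n\le2/R.$$
Apply Lemma 4, case (B2), with Lipschitz constant $2$ and stepsize $1/R$, so that $\kappa\ge\frac14$. Using the monotonicity of $F_k$, we get
$$\|t_n-p\|^2\le\|x_n-p\|^2-2\tau_n\langle F_kp,z_n-p\rangle-\tfrac18\|x_n-z_n\|^2.$$
By (6.11) and (6.15),
$$x_{n+1}-X(s_{n+1})=t_n-p+\tau_nF_kp+O(\tau_n/R).$$
Square this, and use $\langle F_kp,t_n-z_n\rangle=O(1/R)$. We obtain
$$\|x_{n+1}-X(s_{n+1})\|^2+\tfrac18\|x_n-z_n\|^2\le\|x_n-X(s_n)\|^2+O(\tau_n/R).$$
The $\tau_n$ sum to at most $\bar s+1$. For large $R$, induction therefore preserves the bound $2\eta$ and yields (6.13). The lower bound on $\tau_n$ shows that the run is finite. $\square$

*Proof of Theorem 4.* Part (i) follows from Lemma 7(iv) after rescaling.

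For (ii), let $n_k$ be the first index of stage $k$, with $n_1=0$. We construct the stages inductively, with these properties:

1. $\|x_{n_k}/m_k-d_{k-1}\|\le\eta$ for some $m_k>0$.
2. In stage $k$, each $\tau_n\le2$ and $T\le\sum\tau_n\le s_*+T+4$. Also $\|x_n\|$ and $\|z_n\|$ lie between $\frac12\|x_{n_k}\|$ and $2\|x_{n_k}\|$.
3. $\|x_{n_{k+1}}\|^2\ge\big(1+Gg^2/(8R_k^2)\big)\|x_{n_k}\|^2$.

Property 1 holds for $k=1$. Assume it for $k$, and assume properties 2 and 3 for all earlier stages. By homogeneity, we may divide all iterates, including $x_0$, by $m_k$. Then $\|x_0\|\le\|x_{n_k}\|\le2R_k$. Stage $k$ has three parts.

*Approach.* Take short steps as in Lemma 8(a). By (6.11)–(6.13), the squared norm falls by at most $8\eta^2+O(1/R)$. Put $p=-e^{-\mu s_*}w_k\in Z_k$, so that $\|p\|=g$. By (6.13), (6.14), Lemma 6(i) and (6.2), the final iterate $x$ satisfies
$$\|x-(x^\circ+p)\|\le3\eta+O(1/R)\le4\eta.$$

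*One long step.* Let $p'\in Z_k$ with $\|p'\|\le2g$. Then $x^\circ+p'\in W_k$, and (6.5) gives
$$F_k(x^\circ+p')=\mu p'-(24/\Lambda)v_k+O(1/R).$$
The norm of this vector is at most $\theta/4\le r_k(x^\circ+p')$. So the projection defining $A_k$ is inactive, and
$$\|A(x^\circ+p')-\mu p'\|\le2\eta. \tag{6.16}$$

Put $\omega=\rho\mu$, so that $|\omega|^2=\operatorname{Re}\omega=\rho^2$ and $|1-\omega|<1$. Compare the points $y,z,t$ of a long step from $x$ with
$$x^\circ+(1-\omega)p,\qquad x^\circ+(1-\omega)^2p,\qquad x^\circ+\big(1-\omega(1-\omega)^2\big)p.$$
These three points lie in $C$, within $2g$ of $x^\circ$. Since $P_C$ is nonexpansive and $A$ is $2$-Lipschitz, (6.16) bounds the errors by $14\eta$, $44\eta$ and $94\eta$, respectively. In particular $z\in W_k$, so $\tau_n\le2$.

For the comparison points, the right side of (6.12) equals
$$g^2\rho^2\big(|1+\omega-\omega^2|^2-|2-\omega|^2\big)=g^2\rho^2\big((1+5\rho^2-5\rho^4)-(4-3\rho^2)\big)=Gg^2.$$
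For the actual points, it is therefore at least $Gg^2-2200g\eta$. By (6.11) and (6.12), the long step raises the squared norm by at least $Gg^2-2200g\eta-O(1/R)$. The new iterate $\zeta$ satisfies $\|\zeta-x^\circ\|\le\frac18$.

*Departure.* We first bound the component of $\zeta$ outside $H_k$. Consider a step in a stage $i\le k$. Since $x_0\in H_k$ and $\varepsilon_i\ge\varepsilon_k$, (6.3) and (6.9) give
$$\|(I-\Pi_k)x_{n+1}\|\le\|(I-\Pi_k)x_n\|+\frac{\tau_n\|z_n\|}{(k+1)R_{k+1}^2}.$$
In all steps so far, $\|z_n\|\le4R_k$. Their $\tau_n$ sum to at most $k(s_*+T+4)$. Hence $\|\zeta-\Pi_k\zeta\|=O(1/R)$.

Now take short steps from $\zeta$ as in Lemma 8(b). By (6.11)–(6.13), the squared norm falls by at most $O(1/R)$. By (6.13) and Lemma 6(iii), the final iterate satisfies
$$\|x_{n_{k+1}}/\ell_k(\zeta)-d_k\|\le\tfrac34\eta+O(R^{-1/2})\le\eta.$$

This gives property 1 for $k+1$. Property 2 holds by construction, because all points of the stage equal $d_k+O(1)$. By (6.1), the total change of the squared norm is at least
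$$Gg^2-2200g\eta-8\eta^2-O(1/R)\ge\tfrac12Gg^2.$$
Since $\|x_{n_k}\|^2\le4R_k^2$, property 3 follows. All estimates are uniform in $k$, so a single large $R$ serves for every stage.

By property 3 and (6.4), $\|x_{n_k}\|\to\infty$. Property 2 then gives $\|x_n\|\to\infty$. Finally, (6.10) and property 2 give $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n\ge(T/R)\sum_kR_k^{-2}=\infty$. $\square$

*Remark 2.* Apply Theorem 4 with $L=2\sqrt{c_1c_2}$. It shows that, under (A2) alone, no bound larger than $\sqrt{3/20}/\sqrt{c_1c_2}$ is valid. For $c_1=c_2=c$, the best bound therefore lies between $1/(3c)$ and $0.388/c$. Condition (1.4) gives $1/(6c)$.

*Remark 3.* Theorem 4 does not settle the case of a constant stepsize. For comparison, let $C=\mathbb C$, $\omega=0.8+0.3i$, $Ax=L\omega x/|\omega|$ and $\lambda_n=\rho_n=\sqrt{0.73}/L$. This operator is strongly monotone, and $t_n=(1.004+0.111i)x_n$. So Algorithm 1 diverges from any $x_0\ne0$ when $\limsup\alpha_n<1$. Its best constant-stepsize bound for (1.2) thus lies between $\sqrt{0.6}/L$ and $\sqrt{0.73}/L$.

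## 7 Conclusions

The weak and strong convergence theorems of [2] hold for stepsizes up to $1/(3\max\{c_1,c_2\})$. For pseudomonotone mixed variational inequalities satisfying (A4) and (A5), they hold for every bound below $\sqrt{3/5}/L$. In infinite dimension with variable stepsizes, they fail for every bound above it.

We have not determined the exact constant for general Lipschitz-type bifunctions, for constant stepsizes, or in finite dimension. The boundary value $\bar\rho=\sqrt{3/5}/L$ also remains open.
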